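# Dual Memory and the Expressive Power of Stochastic Primal-Dual Unrolling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The learned stochastic primal-dual (LSPD) network of Tang, Mukherjee and Schönlieb splits the forward operator $A$ into $m$ subsets and hands one subset-sized dual variable from each subset to the next. We ask which full-batch networks this architecture can imitate, given unlimited depth and $c$ such dual channels. For linear subnetworks with scalar weights, full-batch networks are spectral filters $p(A^TA)$, and we give a complete answer. One channel reaches only the filters $e^{-t\lambda}$. Any $c$ with $2\le c<m$ reaches exactly the non-negative filters, and $m$ channels reach all filters. In particular, one channel cannot approximate a single full-batch gradient step. The obstructions are a determinant identity and the Borsuk–Ulam theorem, and both extend to the Jacobians of smooth convolutional networks. We also find the depth needed to imitate a gradient step, and show that two channels are necessary and sufficient for a recurrent network to converge to the least-squares solution.

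## 1. Introduction

Deep unrolling builds a reconstruction network from the iterations of an optimization algorithm. In tomography, much of its cost lies in applying the forward operator and its adjoint. Tang et al. (2021) reduce this cost by letting each layer of the learned primal-dual (LPD) network of Adler & Öktem (2018) use one subset of the measurements. With four subsets, their LSPD network nearly matches LPD on low-dose CT.

LSPD departs in one respect from the stochastic primal-dual algorithm behind it (Chambolle et al., 2018). That algorithm keeps a dual block for every subset. LSPD keeps one block in total, so a vector written by one subset is back-projected by the next. Can a deeper network make up for the missing blocks and reproduce what LPD computes? We show that it cannot, and we identify what each additional block makes possible. To our knowledge this question has not been studied.

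### 1.1. Contributions of this work

- **A complete classification.** We determine the full-batch filters that LSPD can imitate, for every number of subsets and dual channels. The class grows at $c=2$ and at $c=m$, and nowhere else.

- **The cost of one gradient step.** Let $\|A\|\le1$ and $2\le c<m$. Imitating a step of fixed size $\tau>0$ to accuracy $\varepsilon$ takes $\Theta(\log(1/\varepsilon))$ layers if $\tau<1$. It takes $\varepsilon^{-1/2}$ layers, up to a logarithm, if $\tau=1$. For $\tau>1$ and small $\varepsilon$ it is impossible.

- **Exact convergence without a gradient table.** A recurrent network with one image and two dual blocks converges linearly to the least-squares solution. With one block, no recurrent network converges to it for all operators.

- **Obstructions that survive training.** We extend the negative results to weights fitted to a known operator, and to nonlinear convolutional subnetworks.

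## 2. Algorithmic Framework

### 2.1. Background

Let $b=Ax^\dagger+w$ and $H=A^TA$. We split $A$ and $b$ into $m\ge2$ blocks $A_i\in\mathbb R^{q\times d}$ and $b_i\in\mathbb R^q$, for $i\in[m]=\{0,\dots,m-1\}$. We write $r_i(x)=A_ix-b_i$.

The existing theory of stochastic unrolling consists of error bounds. Tang et al. (2021) analyze a dual-free network. Tang et al. (2022) allow a proximal dual step and treat the inherited dual variable as an error term. Liu et al. (2021) compare stochastic and full-batch training, with an accuracy governed by the minibatch size. Ehrhardt et al. (2024) survey the memory used by variance-reduced methods, which store extra images or a full dual vector.

The closest memory lower bounds in optimization are those of Ryu (2020) and Malitsky & Tam (2023). They concern exact stationary splittings that evaluate each resolvent once per iteration. In our setting, the number of evaluations is unlimited, the weights may vary, and approximation is allowed.

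LSPD can also be read as a register program. Three registers compute every arithmetic formula (Ben-Or & Cleve, 1992). Two do not (Allender & Wang, 2016), but they approximate every commutative polynomial (Bringmann et al., 2018). For LSPD, the obstructions persist under approximation.

### 2.2. Unrolling with $c$ dual channels

> **LSPD with $c$ channels.** Initialize $x_0\in\mathbb R^d$ and $Y_0=0\in\mathbb R^{q\times c}$.
>
> For $k=0,\dots,K-1$, with $i=i_k$:
>
> $\qquad Y_{k+1}=\mathcal D_k(Y_k,\,A_ix_k,\,b_i)$
>
> $\qquad x_{k+1}=\mathcal P_k(x_k,\,A_i^TY_{k+1})$

Here $c$ counts the dual channels passed between layers, and excludes hidden channels inside a subnetwork. The network in Figure 1 of Tang et al. (2021) has $c=1$. Taking $m=1$ gives LPD.

We allow any fixed order $(i_k)$. Inserting idle layers makes the order cyclic and multiplies the depth by at most $m$.

## 3. Theoretical Analysis of Dual Memory

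### 3.1. Generic assumptions

**A.1 (Scalar subnetworks).** There are weights $\alpha_k\in\mathbb R^{c\times c}$ and $\sigma_k,\beta_k\in\mathbb R^c$ such that
$$Y_{k+1}=Y_k\alpha_k+r_i(x_k)\,\sigma_k^T,\qquad x_{k+1}=x_k-A_i^TY_{k+1}\beta_k .$$

This covers primal-dual updates for least squares with arbitrary learned step sizes. The *dual-free* networks are those with $c=1$ and all $\alpha_k=0$.

**A.2 (Operator class).** An operator is *admissible* if $\|A\|\le1$, with $d$ and $q$ arbitrary. The same network is used for all admissible operators.

Both assumptions hold throughout Section 3 and are relaxed in Section 4.

A *filter* is a function $p(\lambda)=1-\lambda\phi(\lambda)$ with $\phi\in C[0,1]$. It defines the full-batch map
$$(x_0,b)\longmapsto x_0-\phi(H)A^T(Ax_0-b).\tag{1}$$
These are the spectral regularization methods of Engl et al. (1996). Under A.1, LPD computes exactly the polynomial filters (Appendix A).

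The *error* of a network relative to $p$ is the operator-norm distance between $(x_0,b)\mapsto x_K$ and (1), with the supremum taken over admissible $A$. Let $K_c(p,\varepsilon)$ be the least depth at which $c$ channels achieve error at most $\varepsilon$. We say that $c$ channels *imitate* $p$ if this depth is finite for every $\varepsilon>0$.

### 3.2. Filters that LSPD can imitate

**Theorem 3.1 (Classification).** *Let $p$ be a filter.*

1. *One channel imitates $p$ if and only if $p(\lambda)=e^{-t\lambda}$ for some $t\in\mathbb R$. Dual-free networks already imitate these filters.*
2. *For $2\le c<m$, $c$ channels imitate $p$ if and only if $p\ge0$ on $[0,1]$.*
3. *For $c\ge m$, $c$ channels imitate $p$.*

For some standard methods this gives:

| Full-batch map | Filter | Channels needed |
|---|---|---|
| Gradient flow | $e^{-t\lambda}$ | $1$ |
| Gradient step, $0<\tau\le1$ | $1-\tau\lambda$ | $2$ |
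| Tikhonov step, $t>0$ | $1/(1+t\lambda)$ | $2$ |
| One long step, $\tau>1$ | $1-\tau\lambda$ | $m$ |
| Two equal long steps | $(1-\tau\lambda)^2$ | $2$ |

Thus two long steps can need less memory than one. Since imitation holds for every input image, the imitating blocks can be interleaved with any Lipschitz denoisers.

We next quantify the cost of the basic layer of a full-batch network.

**Theorem 3.2 (Upper and lower bounds).** *Let $p(\lambda)=1-\tau\lambda$ with $\tau>0$.*

*(a) If $c=1$ and $\tau\le1$, every network has error at least $\tau^2/16$.*

*(b) If $c<m$ and $\tau>1$, every network has error at least $\tau-1$.*

*(c) If $2\le c<m$, $\eta:=1-\tau>0$ and $0<\varepsilon<\tau$, then*
$$\frac m{c+1}\sqrt{\frac{\tau}{8\eta}}\,\log\frac\eta\varepsilon\ \le\ K_c(p,\varepsilon)\ \le\ m(m+1)\Big(2+\frac1{\sqrt\eta}\log\frac{192\,m}{\eta\varepsilon}\Big).$$

*(d) If $2\le c<m$, $\tau=1$ and $0<\varepsilon<1$, then*
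$$\frac{m}{3(c+1)\sqrt\varepsilon}\ \le\ K_c(p,\varepsilon)\ =\ O\Big(\frac{m^2}{\sqrt\varepsilon}\log\frac m\varepsilon\Big).$$

For fixed $m$, $\tau\in[\frac12,1)$ and $\varepsilon\le\eta^2$, part (c) gives the exact order $\Theta(\eta^{-1/2}\log(1/\varepsilon))$. We do not determine the dependence on $m$, or whether the logarithm in (d) is needed. The upper bounds use finite differences with large weights and assume exact arithmetic.

**Remark.** The variant LSPD-VR of Tang et al. (2021) stores the latest back-projection from each subset. By leaving $x$ unchanged for $m-1$ layers, it performs any gradient step exactly at layer $m$. Parts (a) and (b) therefore show that no depth lets LSPD reproduce LSPD-VR, although the two perform similarly in the reported experiments.

### 3.3. Case study: recurrent networks

On inconsistent data, ordered-subsets methods with constant steps typically approach a limit cycle that misses the least-squares solution. Consider a network whose order and weights repeat with period $K$, with the dual variable allowed to carry over between periods. Call it *exact* if $x_{tK}\to x^\star:=H^{-1}A^Tb$ as $t\to\infty$, for every injective admissible $A$ and all $x_0,b$.

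**Theorem 3.3 (Exact convergence).** *No one-channel periodic network is exact. There is an exact two-channel network with period $m(3m+1)$ and weights in $\{0,\pm1,-m\}$. If $H\succeq\mu I$, each of its periods multiplies $\|A(x-x^\star)\|^2$ by at most $1-\mu^2/(2m+2)$.*

## 4. Effect of Training

### 4.1. Weights fitted to one operator

A network is often trained for a single scanner. The obstructions can occur in this setting too.

**Theorem 4.1.** *Assume A.1, and allow the order and weights to depend on $A$.*

*(a) There is an admissible operator with $d=q=3$ on which every one-channel network has error at least $\tau^2/16$ relative to $1-\tau\lambda$, for every $0<\tau\le1$.*

*(b) Let $c<m$ and $p(\lambda_0)<0$. For every $K$ there is an operator with $d=O_c(K^c)$ and $H=\lambda_0I$ on which every $c$-channel network of depth at most $K$ has error at least $|p(\lambda_0)|/2$.*

### 4.2. Convolutional subnetworks

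Let images and dual channels be arrays on the periodic grid $\mathbb Z_N^2$. Call a subnetwork *local* if every output pixel is given by the same differentiable function of the inputs in a window around it. The function and the window are independent of $N$. This includes CNNs with biases, differentiable activations, and any number of hidden layers and hidden channels.

Let $G_A$ be the Jacobian of $x_K$ with respect to $x_0$ at $(x_0,b)=(0,0)$.

**Theorem 4.2.** *The following are equivalent for a filter $p$.*

1. *It satisfies the condition of Theorem 3.1 for $c$ channels.*
2. *For every $\varepsilon>0$, some $c$-channel network with local subnetworks has $\|G_A-p(H)\|\le\varepsilon$ for all large $N$ and all admissible $A$.*

We make no claim about nonlinear approximation without control of derivatives. Our lower bounds also rely on particular operators, so they do not contradict good performance on a given CT geometry.

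## Appendix A. Proof of Theorem 3.1

Let $M_A$ be the matrix of $x_0\mapsto x_K$ when $b=0$. A network with error $\varepsilon$ satisfies $\|M_A-p(H)\|\le\varepsilon$ for all admissible $A$. The necessity proofs use only this inequality.

### Necessity for one channel

The first lemma is a cofactor identity, of the kind satisfied by the matchgates of Valiant (2002).

**Lemma 1.** *Let $c=1$ and $u_0,\dots,u_{m-1}\in\mathbb R^2$. Let $A$ have the $1\times2$ blocks $u_i^T$, and let $A'$ have the $2\times1$ blocks $u_i$. Then $M_{A'}=\det M_A$.*

*Proof.* For $A$, the two halves of a layer act on $(x,y)\in\mathbb R^2\times\mathbb R$ by
$$D=\begin{pmatrix}I&0\\ \sigma u_i^T&\alpha\end{pmatrix},\qquad P=\begin{pmatrix}I&-\beta u_i\\0&1\end{pmatrix}.$$
Their cofactor matrices are
$$\operatorname{cof}D=\begin{pmatrix}\alpha I&-\sigma u_i\\0&1\end{pmatrix},\qquad \operatorname{cof}P=\begin{pmatrix}I&0\\ \beta u_i^T&1\end{pmatrix}.$$
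These are the two halves of the same layer for $A'$, acting on $(-y',x')\in\mathbb R^2\times\mathbb R$.

Taking cofactors preserves products. Hence, if the whole network acts by $\Phi$ for $A$, it acts by $\operatorname{cof}\Phi$ for $A'$. The dual variables start at zero, so $M_A$ is the upper-left $2\times2$ block of $\Phi$, and $M_{A'}=(\operatorname{cof}\Phi)_{33}=\det M_A$. ∎

Take $u_0=(\sqrt\lambda,0)^T$, $u_1=(0,\sqrt\mu)^T$ and all other $u_i=0$, where $\lambda+\mu\le1$. Both operators are admissible, with $A^TA=\operatorname{diag}(\lambda,\mu)$ and $A'^TA'=\lambda+\mu$. Letting the error tend to zero gives
$$p(\lambda+\mu)=p(\lambda)p(\mu).$$
In particular $p(\lambda)=p(\lambda/s)^s>0$ for large integers $s$. So $\log p$ is continuous and additive on $[0,1]$, and therefore linear.

### Necessity for fewer than $m$ channels

For $a\in\mathbb R^m$, let $M(a)$ be the value of $M_A$ for the one-pixel operator $A_i=a_i$. It is a polynomial in $a$ with $M(0)=1$.

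We use the following form of the Borsuk–Ulam theorem (Deimling, 1985, §4). If $\Omega\subset\mathbb R^{c+1}$ is bounded, open, symmetric and contains $0$, then every continuous odd map $\partial\Omega\to\mathbb R^c$ has a zero. Topological obstructions to polynomial row operations go back to Vaserstein (1971).

**Lemma 2.** *Consider a $c$-channel network, a subspace $V\subset\mathbb R^m$ of dimension $c+1$, and any $\rho>0$. Then $M(a)\ge0$ for some $a\in V$ with $\|a\|=\rho$.*

*Proof.* Suppose that $M<0$ on this sphere. By compactness, this remains true after a small change of the weights, so we may assume that all $\alpha_k$ are invertible. Every layer is then an invertible linear map of $(x,Y)\in\mathbb R^{1+c}$. Starting from $(1,0)$, the final state $(M(a),Y_K(a))$ is therefore never zero.

By induction on $k$, $x_k$ is even in $a$ and $Y_k$ is odd. The set
$$\Omega=\{a\in V:\ \|a\|<\rho,\ M(a)>0\}$$
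is bounded, open in $V$, symmetric and contains $0$. Its boundary misses the sphere, so $M=0$ on $\partial\Omega$. By Borsuk–Ulam, $Y_K$ also vanishes at some point of $\partial\Omega$. The final state is zero there, a contradiction. ∎

For $\|a\|^2=\lambda\le1$ we have $H=\lambda$. So when $c<m$, every network has error at least $\max_{[0,1]}(-p)$.

### Sufficiency

We regard networks as linear maps of the pair $(x,b)$ that fix $b$. Define
$$X_i(x,b)=(A_i^Tr_i(x),0),\qquad X_J=\sum_{i\in J}X_i,\qquad X=X_{[m]}.$$
For every polynomial $g$ and admissible $A$,
$$\|g(X_J)X_J\|\le2\max_{[0,1]}|g|.\tag{2}$$
Indeed $\|X_J\|\le\sqrt2$, and on pairs $(x,0)$ the map $X_J$ acts as the symmetric matrix $\sum_{i\in J}A_i^TA_i$, whose spectrum lies in $[0,1]$.

For polynomial or entire $p$, the map (1) is $p(X)$. Uniform convergence of $\phi$ implies convergence of (1), uniformly in $A$.

Networks can be composed, by setting the first $\alpha$ of the second network to zero. Each network is bounded uniformly in $A$. Hence the uniform limits of $c$-channel networks are closed under composition and under further uniform limits.

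We also use the Lie–Trotter formula
$$\Big(\prod_j(I-B_j/s)\Big)^s=e^{-\sum_jB_j}+O(1/s),\tag{3}$$
where the constant depends only on a bound for $\sum_j\|B_j\|$.

**Part 1.** A dual-free layer computes $I-tX_i/s$. Formula (3) then gives $e^{-tX}$.

**Part 2.** The first channel will move the image by tiny steps, while the second records a finite difference of a residual. The use of vanishing steps with diverging weights is standard in border complexity; see Bringmann et al. (2018).

**Lemma 3.** *Let $Q$ be a polynomial of degree at most $\ell$, let $J\subset[m]$, and let $j\in[m]$. Then $I-X_jQ(X_J)$ is a uniform limit of two-channel networks of depth at most $(\ell+1)(m+1)$.*

*Proof.* Call the channels $y$ and $z$. Using only $y$, a sequence of $|J|$ layers applies $Z_t=\prod_{i\in J}(I-tX_i)$ and leaves $z$ unchanged. Define $w_k$ by the polynomial identity
$$Q\Big(\frac{1-\zeta}t\Big)=\sum_{k=0}^\ell w_k\zeta^k .$$
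Start from $z=0$. For $k=0,\dots,\ell$, use one layer to add $w_kr_j(x)$ to $z$, and then apply $Z_t$ if $k<\ell$. In the last layer, also subtract $A_j^Tz$ from $x$. This network computes
$$Z_t^\ell-X_j\sum_kw_kZ_t^k=Z_t^\ell-X_j\,Q\Big(\frac{I-Z_t}{t}\Big).$$
As $t\to0$, we have $Z_t\to I$ and $(I-Z_t)/t\to X_J$, uniformly in $A$. ∎

Let $\psi$ be a polynomial. Apply Lemma 3 with $Q=\psi/s$ and $J=[m]$, and then (3) with $B_j=X_j\psi(X)$. This shows that two channels imitate $e^{-\lambda\psi(\lambda)}$. The Weierstrass theorem extends this to continuous $\psi$.

Every strictly positive filter has this form, since $-\log(1-\lambda\phi)/\lambda$ extends continuously to $0$. If $p\ge0$, replace $\phi$ by $(1-\delta)\phi$. This gives the positive filter $\delta+(1-\delta)p$, and we let $\delta\to0$.

**Part 3.** First consider full-batch networks. By induction, each column of $Y_k$ is a polynomial in $AA^T$ applied to $Ax_0-b$. So these networks compute polynomial filters.

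Conversely, two one-channel layers with $\sigma_0=\sigma_1=\beta_1=1$ compute
$$I-(\beta_0+1+\alpha_1)X+\beta_0X^2.$$
This is an arbitrary real polynomial of degree at most two with constant term $1$. Factorization gives every polynomial filter.

With $m$ channels, let channel $i$ store block $i$ of the full dual vector. Then $m$ layers update the channels without changing $x$, and $m$ further layers back-project them. This reproduces a one-channel full-batch layer exactly. The Weierstrass theorem completes the proof. ∎

## Appendix B. Proof of Theorem 3.2

**(a)** Use the two operators following Lemma 1, with $\lambda=\mu=\frac12$. If the error is $\varepsilon\le1$, then
$$|\det M_A-(1-\tau/2)^2|\le2\varepsilon+\varepsilon^2,\qquad |M_{A'}-(1-\tau)|\le\varepsilon .$$
Lemma 1 gives $\tau^2/4\le4\varepsilon$.

**(b)** This is Lemma 2 with $\rho=1$.

**Lower bounds in (c) and (d).** The $c+1$ least used subsets occupy $K'\le(c+1)K/m$ layers. Let $V$ be their coordinate subspace. On $V$, the polynomial $M$ is even and has degree at most $2K'$. We have $K'\ge1$, since otherwise $M=1$ on $V$ and the error is at least $\tau$.

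Fix $\lambda_*>1/\tau$. Lemma 2 holds for any radius, so there is a unit vector $u\in V$ with $M(\sqrt{\lambda_*}\,u)\ge0$. The function
$$g(\lambda)=M(\sqrt\lambda\,u)-1+\tau\lambda$$
is a polynomial of degree at most $K'$, with $|g|\le\varepsilon$ on $[0,1]$. The extremal property of the Chebyshev polynomial $T_{K'}$ gives
$$\tau\lambda_*-1\le g(\lambda_*)\le\varepsilon\,T_{K'}(2\lambda_*-1)\le\varepsilon\cosh\big(2K'\sqrt{\lambda_*-1}\big).$$
The last step uses $\operatorname{arccosh}(1+z)\le\sqrt{2z}$.

For (c), take $\lambda_*=(1+\eta)/\tau$. This yields $\eta\le\varepsilon\exp(K'\sqrt{8\eta/\tau})$. For (d), take $\lambda_*=1+2\varepsilon$. This yields $K'\sqrt{8\varepsilon}\ge\operatorname{arccosh}2>1$.

**Upper bound in (c).** Put $X_{<j}=\sum_{i<j}X_i$ and $E_j=I-\tau X_{<j}$. Then $E_0=I$ and the target is $E_m$. By (2) and the Neumann series,
$$\|E_j\|\le3,\qquad \|E_j^{-1}\|\le1+2\tau/\eta\le2/\eta.$$
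Define
$$R(\lambda)=\tau\lambda\,\frac{T_\ell(2\lambda-1)}{T_\ell(2/\tau-1)},\qquad Q(\lambda)=\frac{1-R(\lambda)}{1-\tau\lambda}.$$
Since $R(1/\tau)=1$, $Q$ is a polynomial of degree $\ell$. Moreover,
$$T_\ell(2/\tau-1)\ge\tfrac12(1+2\sqrt\eta)^\ell\ge\tfrac12e^{\ell\sqrt\eta},$$
so (2) gives $\|R(X_{<j})\|\le4e^{-\ell\sqrt\eta}$.

Let $F_j=I-\tau X_jQ(X_{<j})$. Then $F_jE_j=E_{j+1}+\tau X_jR(X_{<j})$. Hence
$$F_j=E_{j+1}(I+\Delta_j)E_j^{-1},\qquad \|\Delta_j\|\le16e^{-\ell\sqrt\eta}/\eta,$$
and the product telescopes:
$$F_{m-1}\cdots F_0=E_m(I+\Delta_{m-1})\cdots(I+\Delta_0).$$

Choose $\ell=\lceil\eta^{-1/2}\log(192m/(\eta\varepsilon))\rceil$. Then $\|\Delta_j\|\le\varepsilon/(12m)$, so the product is within $3(e^{\varepsilon/12}-1)\le\varepsilon/2$ of $E_m$. By Lemma 3, the product is within $\varepsilon/2$ of a network of depth at most $m(m+1)(\ell+1)$.

**Upper bound in (d).** Apply (c) with $\eta=\varepsilon/4$ and accuracy $\varepsilon/2$. By (2), the two gradient steps differ by at most $\varepsilon/2$. ∎

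## Appendix C. Proof of Theorem 3.3

### One channel

Take $A_i=a_i$ with $0<\|a\|\le1$. One period maps $v=(x,y)$ to $\Phi(a)v+B(a)b$, where $\Phi$ and $B$ have polynomial entries. Let $\theta(a)=\operatorname{tr}\Phi(a)$. The determinant $\Delta=\det\Phi=\prod_k\alpha_k$ is constant.

The next lemma adapts the leading-term arguments of Cohn (1966) and Allender & Wang (2016).

**Lemma 4.** *If $\theta$ is not constant, its top-degree homogeneous part is a product of real linear forms.*

*Proof.* The matrix $\Phi$ is a product of matrices
$$D_\alpha=\begin{pmatrix}1&0\\0&\alpha\end{pmatrix},\qquad U(f)=\begin{pmatrix}1&f\\0&1\end{pmatrix},\qquad L(f)=\begin{pmatrix}1&0\\f&1\end{pmatrix},$$
where each $f$ is a linear form in $a$. An invertible $D_\alpha$ can be moved past $U(f)$ or $L(f)$ by rescaling $f$, while $D_0=e_1e_1^T$ has rank one. So $\theta$ is a product of terms $\operatorname{tr}(D_\delta W)$, where $W$ is a word in the $U$'s and $L$'s.

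In each term, choose a shortest $W$ giving that trace. Its factors alternate in type and have non-zero forms.

- If $\delta\ne0$, its length is even. A single factor could be deleted, and in a longer odd word the two end factors could be merged by cyclicity of the trace.
- If $\delta=0$, it is empty or has the form $UL\cdots UL$, because $e_1^TL=e_1^T$ and $Ue_1=e_1$.

In both cases, the term is constant when $W$ is empty. Otherwise its top-degree part is a non-zero multiple of the product of the forms in $W$. ∎

By Cayley–Hamilton, the states $v_t$ after $t$ periods satisfy
$$v_{t+2}-\theta v_{t+1}+\Delta v_t=(\Phi+(1-\theta)I)Bb.\tag{4}$$
Suppose the network is exact. Passing to the limit in the first coordinate shows that $(1-\theta+\Delta)\,a^Tb/\|a\|^2$ is a polynomial in $a$ for every $b$. Since $m\ge2$, the form $\|a\|^2$ is irreducible over $\mathbb R$, so it divides $1-\theta+\Delta$.

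By Lemma 4 and unique factorization, $\theta$ must be constant, and then $\theta=1+\Delta$. For $b=0$ and $x_0=1$, equation (4) now gives
$$x_{tK}=1+(M(a)-1)(1+\Delta+\dots+\Delta^{t-1}).$$
This tends to $x^\star=0$ only if $|\Delta|<1$ and $M(a)=\Delta$. Letting $a\to0$ contradicts $M(0)=1$.

### Two channels

We perturb the image, read a residual, and undo the perturbation, following the idea of Ben-Or & Cleve (1992). Fix $j$ and start with $z=0$, resetting it in the first layer. For each $i\in[m]$, run three layers:

1. $y\leftarrow r_i(x)$ and $x\leftarrow x+A_i^Ty$;
2. $z\leftarrow z+r_j(x)$;
3. $x\leftarrow x-A_i^Ty$.

The image is now unchanged, and $z=m\,r_j(x)+A_jA^T(Ax-b)$. One more layer sets $z\leftarrow z-m\,r_j(x)$ and $x\leftarrow x-A_j^Tz$. A period performs this procedure for $j=0,\dots,m-1$.

Let $u_j=A(x-x^\star)$ before stage $j$, and let $C_j=A_jA^T$. Then $u_{j+1}=u_j-C_j^TC_ju_j$. Stacking the $C_j$ gives $AA^T$, which has norm at most $1$. With $S=\sum_j\|C_ju_j\|^2$, it follows that
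$$\|u_m\|^2\le\|u_0\|^2-S,\qquad \|u_j-u_0\|^2\le S.$$
Since $u_0$ lies in the range of $A$,
$$\mu^2\|u_0\|^2\le\sum_j\|C_ju_0\|^2\le2S+2mS.$$
These inequalities give the stated contraction. ∎

## Appendix D. Proofs of Theorems 4.1 and 4.2

**Theorem 4.1.** Under A.1, a network acts separately on each summand of a direct sum of operators. For (a), take the direct sum of the two operators in the proof of Theorem 3.2(a).

For (b), fix a subspace $V\subset\mathbb R^m$ of dimension $c+1$. Choose a net of its unit sphere with geodesic radius $1/(4K)$ and $O_c(K^c)$ points. Let $A$ be the direct sum of the one-pixel operators $a=\sqrt{\lambda_0}\,u$, with $u$ ranging over the net.

For any network of depth at most $K$, put $g(u)=M(\sqrt{\lambda_0}\,u)-p(\lambda_0)$. By Lemma 2, $\|g\|_\infty\ge|p(\lambda_0)|$ on the sphere. On each great circle, $g$ is a trigonometric polynomial of degree at most $2K$. Bernstein's inequality bounds its derivative by $2K\|g\|_\infty$. So $|g|\ge\|g\|_\infty/2$ at some point of the net. ∎

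**Theorem 4.2.** Scalar subnetworks are local, so statement 1 implies statement 2. For the converse, fix a local network with accuracy $\varepsilon<1$, and an admissible operator $B$ with $q'\times d'$ blocks.

For large $N$, the normalized arrays $\cos(2\pi ls_1/N)$ on $\mathbb Z_N^2$, with $1\le l\le\max(d',q')$, are orthonormal and orthogonal to constants. Let $U$ and $V$ have the first $d'$ and $q'$ of them as columns. Set $A_i=VB_iU^T$. This operator is admissible.

Both $A_i$ and $A_i^T$ annihilate constants. Starting from $(x_0,b)=(0,0)$, all iterates are therefore constant arrays, with values independent of $N$ and $B$. The partial derivatives of the subnetworks along this trajectory are convolutions with fixed finite kernels.

A fixed shift changes each column of $U$ or $V$ by $O(1/N)$. On these columns, each convolution thus acts as the sum of its kernel entries, up to $O(1/N)$. We also have $A_iU=VB_i$ and $A_i^TV=UB_i^T$. Induction over the layers gives
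$$\|G_AU-U\widetilde M_B\|\to0\qquad(N\to\infty),$$
where $\widetilde M_B$ is the matrix of $x_0\mapsto x_K$ for a recursion
$$Y_{k+1}=Y_k\alpha_k+B_ix_k\sigma_k^T,\qquad x_{k+1}=\gamma_kx_k-B_i^TY_{k+1}\beta_k .$$
Its scalar weights do not depend on $B$. Since $p(A^TA)U=Up(B^TB)$, we obtain
$$\|\widetilde M_B-p(B^TB)\|\le\varepsilon.$$

Taking $B=0$ shows that $\Gamma=\prod_k\gamma_k$ satisfies $|\Gamma-1|\le\varepsilon$, so no $\gamma_k$ vanishes. Dividing $x_k$ by $\gamma_0\cdots\gamma_{k-1}$ gives a network satisfying A.1, with $M_B=\widetilde M_B/\Gamma$. Therefore
$$\sup_B\|M_B-p(B^TB)\|\le\frac{\varepsilon\,(1+\|p\|_\infty)}{1-\varepsilon}.$$
Letting $\varepsilon\to0$, the necessity proofs of Appendix A apply. ∎
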